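# Reproducibility Characterizes Discover-then-Assign Tagging on Random Tables

Claude

*Autonomous unpublished manuscript*

## Abstract

In a joint Tagging task, the label of one row may depend on every other row. The TADA interface scales such tasks by discovering shared state once and then tagging each row separately. We determine when this is possible and how much state it needs, for tables of $N$ independent, identically distributed rows presented in random order.

Keep a random half of the rows, redraw the rest, and run the tagger again. Call a run *reproducible* if, with probability at least $2^{-K}$, at most $D$ kept rows change their tags. We prove that, outside an event of probability $2^{-K}$, every reproducible run is described by $O(K)$ exemplar rows and $O(K)$ bits. From this state each row is tagged independently, with $O(K+D)$ mistakes in the whole table. The constants are absolute.

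The converse holds up to constants when the exemplars tend to recreate the same state in a fresh table, and up to a factor $\log N$ otherwise. The state may depend on the row distribution, and we do not bound the cost of finding it. The proof also gives a structure theorem for the two-query direct product test on independent rows at every acceptance probability, including the range where no global function explains the answers.

## 1. Introduction

An analyst who asks for one keyword per customer review usually wants the reviews to share a vocabulary. The right keyword for a review then depends on the rest of the table. Xie et al. (2026a) call this *joint Tagging* and handle it with the two atoms of their TADA interface. Categorization produces a small shared table, and independent Tagging labels each row from that table and the row's own text. They make no completeness claim, and they leave open which outputs would require further atoms.

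Two challenges stand in the way of an answer. The first is to recognize a decomposable task from its behavior. A tagger need not have an explicit vocabulary. It may calibrate a scale on the batch, react to an outlier, or compare rows with one another.

The second is to say what the shared state should contain. A few bits do not always suffice. Suppose every text $u$ suggests its own labeling rule $g_u$, and the tagger applies the rule of the most salient row in the table. If the rules are numerous and unrelated, no short bit string names the one in use, although a single exemplar row does. Rows as well as bits must therefore be allowed.

We address the first challenge with a black-box experiment: rerun the tagger on a table that overlaps the original, and compare the tags on the overlap. We address the second by proving that exemplars and bits are all that is ever needed. Their number is governed by the logarithm of the probability that the experiment succeeds.

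Our contributions, all for independent, identically distributed rows in random order, are:

**1. A completeness theorem and its converse.** Reproducible runs decompose into a short summary followed by independent Tagging (Theorem 1). Decomposable runs are reproducible (Theorem 2). For anchored summaries, defined in Section 3, the two directions match up to absolute constants and an additive $O(K)$ in the number of changed tags.

**2. A structure theorem for two-query agreement.** A tagger that passes the overlap test with probability $\gamma$ agrees with one row-wise function, on all but a few rows and with probability $\gamma^{O(1)}$, once $O(\log(1/\gamma))$ rows are fixed (Theorem 3).

**3. Small-set expansion for function-valued labels.** We extend global hypercontractivity from labels that are exactly preserved to labels that are approximately preserved, losing only a constant factor in the distance (Lemma 7). This keeps $N$ out of our bounds.

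## 2. Related Work

### 2.1 Semantic Operators and Shared State

LOTUS (Patel et al., 2025) and DocETL (Shankar et al., 2025) supply semantic operators and optimize their execution. CAST studies the run-to-run stability of tagging (Xie et al., 2026b). The theorem of Xie et al. (2026a) concerns candidate retention when each row already has a category that does not depend on its chunk. We ask when such a row-wise assignment exists.

Discover-then-assign is a coordination protocol in the sense of Cummings et al. (2016), in which a coordinator broadcasts a message and each party acts on the message and its own data. They show that short broadcasts yield jointly private protocols for low-sensitivity objectives. Corollary 4 goes in the opposite direction, from an average-case notion of stability to a short broadcast.

### 2.2 Direct Product Testing

The overlap experiment is the two-query direct product test. Table 1 lists the closest results. They use several formulations of the test, on sets and on tuples. Ours uses independent rows.

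**Table 1.** Direct product theorems. Here $\rho$ is the shared fraction of rows, $\gamma$ is the acceptance probability, and $c>0$ is a small constant.

| Result | Queries | $\rho$ | $\gamma$ | Conclusion |
|---|---|---|---|---|
| Dinur and Goldenberg (2008); Impagliazzo et al. (2012) | 2 | $N^{-1/2}$ | $\ge N^{-c}$ | global function |
| Dinur and Steurer (2014) | 2 | constant | near 1 | global function |
| Bafna and Minzer (2024) | 2 | small in terms of $\gamma$ | constant | global function, $O(1)$ mistakes |
| Dinur and Livni Navon (2017) | 3 | constant | $\ge 2^{-cN}$ | global function |
| Theorem 3 | 2 | any $\rho\le 1/2$ | any | global function after fixing $O\big(\frac{\log(1/\gamma)}{\log(1/\rho)}\big)$ rows, $O\big(\frac{\log(1/\gamma)}{\rho}\big)$ mistakes |

The salient-row tagger is a standard obstruction. It passes with probability about $\rho$ and has no global function, which is why two-query theorems stop at inverse-polynomial acceptance. Below that threshold, earlier analyses give a function that depends on the entire shared part of the table, and they add a third query to reach a global one. Theorem 3 shows that a few exemplars are the only obstruction. We know of no earlier result of this form. Bhangale, Khot, and Minzer (2023) obtain global conclusions in a different regime, where each query contains a constant fraction of the universe.

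### 2.3 Global Hypercontractivity

Keevash et al. (2024), strengthening a theorem of Bourgain (in Friedgut, 1999), show that a non-expanding set becomes dense after a few coordinates are fixed. Lemma 6 is a version of their inequality, proved here for completeness. Bhangale et al. (2024) pass from approximate local agreement to global agreement for vector-valued functions in a setting with bounded alphabets. With unbounded alphabets the fixed coordinates must also be controlled, and this is the new part of Lemma 7.

We borrow three other ideas. Decoding by plurality after conditioning on some tags follows Impagliazzo et al. (2012). Hashing by sampled coordinates follows Indyk and Motwani (1998). The ghost-sample argument is that of Vapnik and Chervonenkis (1971).

## 3. Joint Tagging and Its Shared State

Let $U$ be a finite set of texts, $\Sigma$ a finite set of tags, and $\mu$ a distribution on $U$ with full support. No bound will depend on these unless stated. Logarithms are in base 2.

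**Runs.** A table is $X\sim\mu^N$. A *tagger* is any randomized map from $X$ to a column $Y\in\Sigma^N$, and $Z=(X,Y)$ is a *run*. We assume throughout that the law of $Z$ is invariant under permutations of the rows. Shuffling the rows before each call enforces this for any tagger. We consider only runs of positive probability.

**Reproducibility.** Fix $\rho\in(0,1/2]$. Let $R\subseteq[N]$ contain each position independently with probability $\rho$. Form $X'$ by keeping the rows in $R$ and redrawing the others. Let $Z'=(X',Y')$ be a fresh execution on $X'$, and put
$$\Delta=|\{i\in R: Y_i\ne Y_i'\}|.$$
The run $Z$ is *$(K,D)$-reproducible* if $\Pr(\Delta\le D\mid Z)\ge 2^{-K}$.

**Plans.** A row-wise rule is a function $g:U\to\Sigma$. Its number of mistakes on a run is
$$\operatorname{err}(Z,g)=|\{i:Y_i\ne g(X_i)\}|.$$
A *$(k,b,E)$-plan* has two parts.

- A codebook assigns to each multiset $e$ of at most $k$ texts a list $\mathcal V(e)$ of at most $2^b$ rules.
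- A map $\operatorname{Cat}$ either abstains on a run or *covers* it by returning $(J,g)$, where $|J|\le k$, $g\in\mathcal V(X_J)$, and $\operatorname{err}(Z,g)\le E$.

The shared state thus consists of the exemplar texts $X_J$ and $b$ bits. Independent Tagging then applies $g$ to each row.

The plan is *anchored* if, whenever $\operatorname{Cat}(Z)=(J,g)$, a fresh run $\tilde Z$ satisfies
$$\Pr\big(\operatorname{Cat}(\tilde Z)=(J,g)\mid \tilde X_J=X_J\big)\ge 2^{-b}.$$
This condition says that the exemplars induce the rule. Without it, the choice of an exemplar among $N$ rows can itself convey $\log N$ bits.

## 4. When Joint Tagging Reduces to the Independent Path

### 4.1 The Criterion

**Theorem 1 (Completeness).** *There is an absolute constant $C$ with the following property. For every tagger as in Section 3 and all $K\ge1$, $D\ge0$, there is an anchored $(k,b,E)$-plan with*
$$k\le \frac{CK}{\log(1/\rho)},\qquad b\le CK,\qquad E\le \frac{C(K+D)}{\rho},$$
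*such that a run is $(K,D)$-reproducible but not covered with probability at most $2^{-K}$.*

**Theorem 2 (Converse).** *Let $\delta\in(0,1/2]$. Given an anchored $(k,b,E)$-plan, put*
$$K=k\log(1/\rho)+b+\log(4/\delta).$$
*A run is covered but not $(K,\,12\rho E+4K)$-reproducible with probability at most $\delta$. For a plan that is not anchored, the same holds with probability at most $2\delta$ after $k\log(N+1)+\log(1/\delta)$ is added to $b$.*

Applying Theorem 1 and then Theorem 2 with $\delta=2^{-K}$ turns $(K,D)$ into $(O(K),O(K+D))$. An exemplar costs $\log(1/\rho)$ units of $K$, because it survives the rerun with probability $\rho$. A bit costs one unit.

The theorems also apply to batch calls. Take $N$ to be the batch size and $\mu$ to be uniform on a much larger table. Theorem 1 then says that nearly every reproducible batch output is close to the restriction of a labeling of the entire table, and that a few rows of the batch and a few bits identify this labeling.

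### 4.2 The Agreement Theorem

Theorem 1 follows by repeated application of the next result.

**Theorem 3 (Two-query structure).** *There is an absolute constant $C$ with the following property. Take a tagger as in Section 3 and $\tau,\gamma\in(0,1/2]$. Let $\mathcal A$ be a permutation-invariant set of runs with*
$$\mathbb E\big[\mathbf 1_{\mathcal A}(Z)\,\mathbf 1_{\mathcal A}(Z')\,(1-\tau)^{\Delta}\big]\ge\gamma .$$
*Then there are $J$, $x_J$, and a rule $g$ such that*
$$|J|\le \frac{C\log(1/\gamma)}{\log(1/\rho)},\qquad \Pr\Big(Z\in\mathcal A,\ \operatorname{err}(Z,g)\le \frac{C\log(1/\gamma)}{\rho\tau}\ \Big|\ X_J=x_J\Big)\ge\gamma^{C}.$$

The usual test corresponds to $\tau=1/2$, with $\mathcal A$ the set of all runs and $\Pr(\Delta=0)\ge\gamma$. The conclusion is informative while $\log(1/\gamma)$ is below a small multiple of $\rho N$. When $\gamma>\rho^{1/C}$, the set $J$ is empty and the conclusion is global.

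The proof first decodes a rule from the shared rows and some of their tags. This rule depends on about $\rho N$ rows, so it is not yet a short summary. We show that it moves only slightly when the table is resampled. We then hash it at random test texts and use hypercontractivity to find exemplars that make the hash value likely.

The difficulty is that these exemplars depend on the test texts and might fit them by chance. A union bound over all choices of exemplars would lose a factor $\log N$. Instead, we extract a subset of the exemplars from a short list that depends on only half of the test texts. The other half then validates that subset. Appendices A–C contain the proofs.

## 5. Consequences

In this section $\rho=1/2$. The proofs are in Appendix D.

**Tasks with few influential rows.** For a deterministic tagger, let $s$ be the sum over $i$ of the probability that redrawing row $i$ changes the tag of some other row. One such row may change all the other tags.

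**Corollary 4.** *For a deterministic tagger as in Section 3 and $\delta\in(0,1/2]$, put $K=(1+s/\delta)\log(2/\delta)$. There is a plan with $O(K)$ exemplars, $O(K\log(2|\Sigma|))$ bits, and no mistakes that covers a run with probability at least $1-2\delta$.*

**A task with no short summary.** The criterion also proves impossibility. Let $\mu$ be uniform on $N$ texts, and tag a row with 1 exactly when another row has the same text. This is a minimal self-join.

**Proposition 5.** *There is $c>0$ such that, for all large $N$, every $(k,b,cN)$-plan that covers this tagger's run with probability at least $1/2$ has $k\log N+b\ge cN$. If the plan is anchored, then $k+b\ge cN$.*

**Names that vary between calls.** Suppose a tagger forms at most $M$ groups and its runs agree only up to renaming. Number the groups by a uniformly random injection into $[M]$. A rerun picks the matching numbering with probability at least $1/M!$, so Theorem 1 applies with $K+\log M!$ in place of $K$.

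## 6. Discussion, Limitations, and Conclusion

On random tables, a short anchored summary followed by independent Tagging captures precisely the behavior that survives resampling, in the quantitative sense of Theorems 1 and 2. This has two implications for interface design. A shared table should be allowed to contain exemplar rows. A column that fails the overlap test needs either a large summary or a step that relates rows to one another, such as a join.

The results concern what the two contracts can represent. The codebook depends on the tagger and on $\mu$, and $\operatorname{Cat}$ may inspect the whole run. We do not show that a particular language model can discover or apply the rule, and we do not bound the number of calls. The proofs use independence of the rows, and the constants are large. Efficient discovery, correlated rows, and outputs indexed by pairs of rows remain open.

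## Appendix A. Small-Set Expansion for Function-Valued Labels

We use two standard bounds for a binomial variable $B$ with mean $m$:
$$\Pr(B\le m/2)\le e^{-m/8},\qquad \Pr(B\ge t)\le 2^{-t}\quad\text{for }t\ge6m. \tag{1}$$

For $f:U^N\to\mathbb R$, the Efron–Stein components
$$f^{=S}=\sum_{I\subseteq S}(-1)^{|S\setminus I|}\,\mathbb E[f\mid X_I]$$
are orthogonal and satisfy $\mathbb E[f\mid X_J]=\sum_{S\subseteq J}f^{=S}$. Write $f^{\le k}=\sum_{|S|\le k}f^{=S}$. The resampling operator is $T_\rho f=\sum_S\rho^{|S|}f^{=S}$. Let $E_i$ average out coordinate $i$, and put
$$L_Sf=\prod_{i\in S}(\mathrm{Id}-E_i)f=\sum_{J\supseteq S}f^{=J}.$$

### A.1 The low-degree inequality

**Lemma 6 (after Keevash et al.).** *Let $f:U^N\to[0,1]$ satisfy $\mathbb E[f\mid X_J=x_J]\le\theta$ for all $|J|\le k$ and all $x_J$. Then*
$$\|f^{\le k}\|_2^2\le(128^k\theta)^{1/3}\,\mathbb Ef.$$

**Proof.** Let $a$ be a vector and $\xi$ a mean-zero random vector in a Hilbert space. Expand the fourth power and use $2\|a\|\|\xi\|^3\le\|a\|^2\|\xi\|^2+\|\xi\|^4$ to get
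$$\begin{aligned}\mathbb E\|a+\xi/2\|^4&\le\|a\|^4+\tfrac74\|a\|^2\,\mathbb E\|\xi\|^2+\tfrac5{16}\mathbb E\|\xi\|^4\\&\le(\mathbb E\|a+\xi\|^2)^2+\mathbb E\|\xi\|^4.\end{aligned} \tag{2}$$

We claim that every function $v$ satisfies
$$\mathbb E(T_{1/2}v)^4\le\sum_S\mathbb E\Big[\big(\mathbb E[(L_Sv)^2\mid X_S]\big)^2\Big]. \tag{3}$$
Use induction on $N$, the case $N=0$ being an equality. Apply the noise to coordinate $N$, fix $x_N$, and use the inductive hypothesis on the other coordinates. For each $S\subseteq[N-1]$ and each $x_S$, apply (2) over $x_N$ with $a=E_NL_Sv$ and $\xi=L_{S\cup\{N\}}v$, viewed as vectors in $L^2$ of the coordinates $[N-1]\setminus S$. The two terms of (2) are the terms of (3) for $S$ and $S\cup\{N\}$.

Now put $h=f^{\le k}$ and $v=\sum_{|J|\le k}2^{|J|}f^{=J}$, so that $h=T_{1/2}v$. If $|S|>k$, then $L_Sv=0$. If $|S|\le k$ and $x_S$ is fixed, the functions $f^{=J}(x_S,\cdot)$ with $J\supseteq S$ are orthogonal. Hence
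$$\mathbb E[(L_Sv)^2\mid x_S]\le4^k\,\mathbb E[(L_Sf)^2\mid x_S]\le16^k\theta.$$
For the last step, $L_Sf$ is a signed sum of $2^{|S|}$ partial averages of $f$. Each has conditional second moment at most $\theta$, by Jensen's inequality and $f^2\le f$.

By (3),
$$\mathbb Eh^4\le16^k\theta\sum_S\|L_Sv\|_2^2\le128^k\theta\,\|h\|_2^2.$$
Hölder's inequality gives $\|h\|_2^2=\langle f,h\rangle\le(\mathbb Ef)^{3/4}\|h\|_4$. Combining the two bounds proves the lemma. ∎

### A.2 Labels that are approximately preserved

For rules $g,g'$, let $d(g,g')=\mu\{u:g(u)\ne g'(u)\}$. A *label* is a random variable $G$, jointly distributed with $X$, whose value is a rule or the symbol $\bot$. Any event that mentions a value or a distance of $G$ includes the requirement $G\ne\bot$.

**Lemma 7.** *Let $\varepsilon,\gamma\in(0,1/2]$. Let $X'$ be obtained from $X$ as in Section 3, and draw $G,G'$ independently from the conditional laws of the label given $X$ and $X'$. If $\Pr(d(G,G')\le\varepsilon)\ge\gamma$, then there are $I$, $x_I$, and a rule $g$ with*
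$$|I|\le\frac{10\log(1/\gamma)}{\log(1/\rho)},\qquad\Pr\big(d(G,g)\le3000\varepsilon\mid X_I=x_I\big)\ge\gamma^{121}.$$

**Proof.** Put $L=\log(1/\gamma)\ge1$ and
$$m=\lceil L/\varepsilon\rceil,\qquad\beta=\gamma^7,\qquad k=\Big\lfloor\frac{\log(8/\beta)}{\log(1/\rho)}\Big\rfloor,\qquad t=1500L,$$
$$\theta=(\beta/8)^3\,128^{-k},\qquad\theta'=4^{-k}\theta.$$
Then $k\le10L/\log(1/\rho)\le 10L$, $\rho^{k+1}\le\beta/8$, $\theta\ge\gamma^{100}$, and $\theta'\ge\gamma^{120}$.

Draw two independent sequences $H_1,H_2\sim\mu^m$ of test texts, and let $H$ be their concatenation. Given $X$ and $I\subseteq[N]$, let $\Pr_I$ denote probability over the label $\tilde G$ of a fresh table that equals $X$ on $I$. Under $\Pr_I$, the variables $X$, $G$, and $H$ are held fixed.

*Step 1: exemplars for the hash.* Let $f_{H,\sigma}(x)=\Pr(G|_H=\sigma\mid X=x)$, so that $\sum_\sigma f_{H,\sigma}\le1$. On such families define the seminorm
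$$|\!|\!|f|\!|\!|^2=\mathbb E_H\sum_\sigma\langle f_{H,\sigma},T_\rho f_{H,\sigma}\rangle.$$
Since $1-\varepsilon\ge4^{-\varepsilon}$,
$$|\!|\!|f|\!|\!|^2=\Pr(G|_H=G'|_H)\ge\gamma(1-\varepsilon)^{2m}\ge\beta.$$

Call $x$ *boosted* for $(H,\sigma)$ if $\mathbb E[f_{H,\sigma}\mid X_J=x_J]>\theta$ for some $|J|\le k$. Write $f=f^0+f^1$, where $f^1_{H,\sigma}$ is the restriction of $f_{H,\sigma}$ to boosted points.

Each $f^0_{H,\sigma}$ satisfies the hypothesis of Lemma 6. Indeed, if $\mathbb E[f_{H,\sigma}\mid x_J]>\theta$, then $f^0_{H,\sigma}$ vanishes on every extension of $x_J$. Therefore
$$|\!|\!|f^0|\!|\!|^2\le(128^k\theta)^{1/3}+\rho^{k+1}\le\beta/4.$$
The triangle inequality gives $|\!|\!|f^1|\!|\!|^2\ge\beta/4$. Also $|\!|\!|f^1|\!|\!|^2\le\mathbb E_H\sum_\sigma\mathbb Ef^1_{H,\sigma}$. So with probability at least $\beta/4$ over $(X,G,H)$, some $J$ with $|J|\le k$ satisfies
$$\Pr{}_J(\tilde G|_H=G|_H)>\theta. \tag{4}$$
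On this event, let $J$ be the first such set in a fixed order. This choice does not depend on the order of the texts in $H$.

*Step 2: a short list that ignores $H_2$.* Define $f_{H_1,\sigma}$ as above, using $H_1$ alone, and let $F=f_{H_1,\,G|_{H_1}}$. Let $\mathcal L$ consist of all subsets of those sets $S$ with $|S|\le k$ and $F^{=S}(X)>2^{-k}\theta$. Put $\mathcal L=\emptyset$ if $G=\bot$. The list depends only on $(X,G,H_1)$. By Chebyshev's inequality and orthogonality,
$$\mathbb E|\mathcal L|\le2^k\,\mathbb E_{H_1}\sum_\sigma\sum_S\frac{\|f^{=S}_{H_1,\sigma}\|_2^2}{4^{-k}\theta^2}\le\frac{8^k}{\theta^2}. \tag{5}$$

Suppose (4) holds. Then $\sum_{S\subseteq J}F^{=S}(X)=\mathbb E[F\mid X_J]>\theta$, so some $S\subseteq J$ has $F^{=S}(X)>2^{-k}\theta$. By the formula for $F^{=S}$, some $I\subseteq S$ has $\mathbb E[F\mid X_I]>\theta'$. Thus
$$I\subseteq J,\qquad I\in\mathcal L,\qquad\Pr{}_I(\tilde G|_{H_1}=G|_{H_1})>\theta'. \tag{6}$$

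*Step 3: validation on $H_2$.* Let $n_2$ be the number of entries of $H_2$ on which $\tilde G$ and $G$ differ. We bound two bad events.

The first is that (4) holds and some $I\subseteq J$ has
$$\Pr{}_I(\tilde G|_{H_1}=G|_{H_1},\ n_2\ge t)\ge\theta'/4.$$
Pair the $j$-th entries of $H_1$ and $H_2$, and condition on $X$, $G$, and the unordered pairs. This fixes $J$ and leaves the orientations of the pairs uniform. For a fixed rule $\tilde G$, the probability that there are at least $t$ disagreements and that all fall in $H_2$ is at most $2^{-t}$. By Markov's inequality and a union bound over $I$, the first event has probability at most $2^k(4/\theta')2^{-t}\le\gamma^{23}$.

The second is that some $I\in\mathcal L$ has
$$\Pr{}_I\big(d(\tilde G,G)>2t/m,\ n_2<t\big)\ge\theta'/4.$$
The sequence $H_2$ is independent of $(X,G,H_1)$. By (1), a fixed rule at distance more than $2t/m$ from $G$ has $n_2<t$ with probability at most $e^{-t/4}$. By Markov's inequality and (5), the second event has probability at most $(8^k/\theta^2)(4/\theta')e^{-t/4}\le\gamma^{23}$.

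Since $2\gamma^{23}<\beta/4$, some outcome satisfies (4) and avoids both events. For that outcome, the set $I$ in (6) satisfies
$$\Pr{}_I\big(d(\tilde G,G)\le2t/m\big)\ge\theta'/2\ge\gamma^{121}.$$
Take $g=G$ and $x_I=X_I$, and note that $2t/m\le3000\varepsilon$. ∎

## Appendix B. Proof of Theorem 3

Put
$$L=\log(1/\gamma),\qquad E_1=\frac{20L}{\rho\tau}\ge80L,\qquad\varepsilon=\frac{32E_1}{N}.$$
If $\varepsilon>1/4$, then $N<128E_1$. In that case $J=\emptyset$ and any rule suffice, because $\Pr(\mathcal A)\ge\gamma$. Assume from now on that $\varepsilon\le1/4$.

### B.1 Decoding a rule from the shared rows

Let $P\subseteq R$ contain each element of $R$ independently with probability $\tau$. The *view* of a run is $W=(R,P,X_R,Y_P)$. For a possible view $w=(R,P,x_R,\sigma)$, put
$$\pi(w)=\Pr(Z\in\mathcal A,\ Y_P=\sigma\mid X_R=x_R).$$
Write $\mathbb E_*$ for expectation over $(R,P,x_R)$. Then $\sum_\sigma\pi(w)\le1$, and
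$$a:=\mathbb E_*\sum_\sigma\pi(w)^2=\mathbb E\big[\mathbf 1_{\mathcal A}(Z)\mathbf 1_{\mathcal A}(Z')(1-\tau)^\Delta\big]\ge\gamma. \tag{7}$$

For $\pi(w)>0$, let $\nu_w$ be the law of $Z$ conditioned on $X_R=x_R$, $Y_P=\sigma$, and $Z\in\mathcal A$. For $i\notin R$, define:

- $r_w(u)=\nu_w(X_i=u)/\mu(u)$;
- $g_w(u)$, a most likely value of $Y_i$ under $\nu_w$ given $X_i=u$;
- $\eta_w(u)=\nu_w(Y_i\ne g_w(u)\mid X_i=u)$.

By permutation invariance these do not depend on $i$. If $R=[N]$ or $r_w(u)=0$, choose $g_w(u)$ arbitrarily and put $\eta_w(u)=0$.

Call $w$ *heavy* if $\pi(w)\ge\gamma/4$. For each $(R,P,x_R)$, at most $4/\gamma$ views are heavy. Call $W$ *good* if $Z\in\mathcal A$, the view $W$ is heavy, and $g_W$ makes at most $E_1$ mistakes outside $R$.

**Claim 1.** $\Pr(W\text{ is good})\ge\gamma/2$.

**Proof.** Let $\mathbb Q$ be the distribution on views obtained by weighting with $\pi(w)^2/a$ under $\mathbb E_*\sum_\sigma$. Then $\mathbb E_{\mathbb Q}[1/\pi]\le1/\gamma$. Consider
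$$M=\mathbb E\big[\mathbf 1_{\mathcal A}(Z)\mathbf 1_{\mathcal A}(Z')\mathbf 1[Y_P=Y'_P]\,\Delta\big].$$

For an upper bound on $M$, tilt the law of $(R,Z,Z')$ by the density $\mathbf 1_{\mathcal A}(Z)\mathbf 1_{\mathcal A}(Z')(1-\tau)^\Delta/a$. Under the tilted law, $\Delta$ has mean $M/a$ and $(1-\tau)^{-\Delta}$ has mean at most $1/a$. Jensen's inequality gives $M/a\le L/\tau$.

For a lower bound, write $\Delta$ as a sum over $i\in R\setminus P$. In the $i$-th term, remove $i$ from $R$ and call its text $u$. The probability of the old pair $(R,P)$ is $\rho(1-\tau)/(1-\rho)\ge\rho/2$ times that of the new pair. For the resulting view $w$,
$$\Pr(Z\in\mathcal A,\ Y_P=\sigma\mid X_R=x_R,\ X_i=u)=\pi(w)r_w(u).$$
Two independent runs conditioned on this event disagree at $i$ with probability at least $\eta_w(u)$. Comparing the two bounds on $M$ gives
$$\mathbb E_{\mathbb Q}\Big[(N-|R|)\,\mathbb E_{u\sim\mu}\big[r_w(u)^2\eta_w(u)\big]\Big]\le\frac{2L}{\rho\tau}. \tag{8}$$

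Let $\psi(r)=r\ln r-r+1\ge0$. Since $\psi\ge1/8$ on $[0,1/2]$, we have $r\eta\le2r^2\eta+4\psi(r)$ for all $r\ge0$ and $\eta\in[0,1]$.

Under $\nu_w$, the rows outside $R$ have density at most $1/\pi(w)$ with respect to the product measure. Relative entropy with respect to a product measure is at least the sum over its marginals, so
$$(N-|R|)\,\mathbb E_u\,\psi(r_w(u))\le\ln(1/\pi(w)).$$
The right side has $\mathbb Q$-mean at most $L$, by Jensen's inequality.

Draw $w\sim\mathbb Q$ and then $Z\sim\nu_w$. The expected number of mistakes of $g_w$ outside $R$ is
$$\mathbb E_{\mathbb Q}\big[(N-|R|)\,\mathbb E_u[r_w\eta_w]\big]\le\frac{4L}{\rho\tau}+4L\le\frac{E_1}{4}.$$
By Markov's inequality, there are more than $E_1$ mistakes with probability at most $1/4$. Likewise, $w$ fails to be heavy with probability at most $1/4$. So the view is good with probability at least $1/2$.

This law of $(R,P,Z)$ has density $\mathbf 1_{\mathcal A}(Z)\pi(W)/a\le1/\gamma$ with respect to the original law. The claim follows. ∎

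### B.2 The decoded rule is approximately preserved

Define a label $G$ as follows. Given $X$, run the tagger and draw a fresh pair $(R,P)$. Put $G=g_W$ if $W$ is good, and $G=\bot$ otherwise.

**Claim 2.** In the experiment of Lemma 7, $\Pr(d(G,G')\le2\varepsilon)\ge\gamma^{13}$.

**Proof.** Take two views $W_1,W_2$ of the same run, using independent pairs $(R_1,P_1)$ and $(R_2,P_2)$. By Claim 1 and Jensen's inequality, both are good with probability at least $\gamma^2/4$. In that case their rules differ on at most $2E_1$ of the rows outside $R_1\cup R_2$.

The number of such rows is binomial with mean at least $N/4$. By (1), it is below $N/8$ with probability at most $e^{-N/32}\le\gamma^{40}$. Suppose it is at least $N/8$, and condition on both pairs and on $X_{R_1\cup R_2}$.

There are at most $16/\gamma^2$ pairs of heavy views, and the remaining rows are independent draws from $\mu$. Two fixed rules at distance more than $\varepsilon$ differ on at least $4E_1$ of these rows in expectation. By (1), they differ on at most $2E_1$ with probability at most $e^{-E_1/2}\le\gamma^{40}$. Therefore
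$$\Pr\big(W_1,W_2\text{ good},\ d(g_{W_1},g_{W_2})\le\varepsilon\big)\ge\frac{\gamma^2}{4}-\Big(\frac{16}{\gamma^2}+1\Big)\gamma^{40}\ge\frac{\gamma^2}{8}.$$

Regard $W_2$ as the view that defines $G$. For a heavy view $w=(R,P,x_R,\sigma)$, put
$$q(w)=\Pr\big(Y_P=\sigma,\ d(G,g_w)\le\varepsilon\mid X_R=x_R\big).$$
We have shown that $\mathbb E_*\sum_{\sigma\text{ heavy}}q(w)\ge\gamma^2/8$. By the Cauchy–Schwarz inequality,
$$\mathbb E_*\sum_{\sigma\text{ heavy}}q(w)^2\ge\frac{\gamma}{4}\cdot\frac{\gamma^4}{64}\ge\gamma^{13}.$$
The left side is the probability that two runs sharing $X_R$ have a common heavy view $w$ and both have labels within $\varepsilon$ of $g_w$. On that event, $d(G,G')\le2\varepsilon$. ∎

### B.3 From the rule back to the tags

Apply Lemma 7 with $2\varepsilon$ and $\gamma^{13}$. It gives $J$, $x_J$, and $g$ with $|J|\le130L/\log(1/\rho)$ and
$$\Pr(d(G,g)\le\varepsilon'\mid X_J=x_J)\ge\theta,\qquad\text{where }\varepsilon'=6000\varepsilon,\quad\theta=\gamma^{1573}. \tag{9}$$
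Condition on $X_J=x_J$, and let $(R,P)$ be the pair that defines $G$. Put
$$t=6\varepsilon'N+4\log\frac{16}{\gamma\theta},\qquad E=4(E_1+t+|J|)=O\Big(\frac{L}{\rho\tau}\Big).$$
We exclude two events.

1. Some heavy view $w$ extending $(R,P,X_R)$ has $d(g_w,g)\le\varepsilon'$, yet $g_w$ and $g$ differ on at least $t$ rows outside $R\cup J$. Given $(R,P,X_{R\cup J})$, those rows are independent draws from $\mu$. By (1), this event has probability at most $(4/\gamma)2^{-t}\le\theta/4$.

2. We have $\operatorname{err}(Z,g)>E$, yet at most $E/4$ of the mistakes lie outside $R$. The set $R$ is independent of $Z$ and $\rho\le1/2$. By (1), this event has probability at most $e^{-E/16}\le\theta/4$.

Suppose the event in (9) holds and neither excluded event does. Then $W$ is good, so $Z\in\mathcal A$, and $g$ makes at most $E_1+t+|J|=E/4$ mistakes outside $R$. Hence $\operatorname{err}(Z,g)\le E$. This happens with conditional probability at least $\theta/2\ge\gamma^{1574}$, which proves Theorem 3. ∎

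## Appendix C. Proofs of Theorems 1 and 2

### C.1 Constructing the plan

Put
$$\delta=2^{-K},\qquad\tau=\frac{K}{2(K+D)},\qquad\gamma=2^{-8K}.$$
Let $C_0$ be the constant of Theorem 3. Put $E=8C_0K/(\rho\tau)$ and $\theta=\gamma^{C_0}\delta/2$. Every $(K,D)$-reproducible run satisfies
$$\mathbb E[(1-\tau)^\Delta\mid Z]\ge2^{-K}4^{-\tau D}\ge2^{-2K}. \tag{10}$$

Let $\mathcal U$ be the set of reproducible runs not yet covered. Initially it contains all reproducible runs. While $\Pr(\mathcal U)>\delta$, perform the following phase.

*Choosing exemplars and a rule.* Let $\varphi(Z)$ be the fraction of row permutations that send $Z$ into $\mathcal U$, and put $\mathcal A=\{\varphi\ge\delta/2\}$. This set is permutation-invariant and consists of reproducible runs. Since $\mathbb E\varphi>\delta$, we have $\Pr(\mathcal A)\ge\delta/2$.

Define $\pi$ from $\mathcal A$ as in Appendix B.1, and define $\pi_1$ in the same way from the set of all runs. By (10),
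$$\mathbb E_*\sum_\sigma\pi\,\pi_1\ge(\delta/2)\,2^{-2K}.$$
Since $\sum_\sigma\pi_1^2\le1$, the Cauchy–Schwarz inequality gives $\mathbb E_*\sum_\sigma\pi^2\ge\gamma$. By the identity in (7), Theorem 3 applies. It supplies a multiset $e$ of at most $8C_0K/\log(1/\rho)$ texts and a rule $g$.

A *placement* of $e$ is a choice $(J,x_J)$ that puts its texts in distinct positions. By permutation invariance and the definition of $\varphi$,
$$\operatorname*{avg}_{\text{placements of }e}\Pr\big(Z\in\mathcal U,\ \operatorname{err}(Z,g)\le E\mid X_J=x_J\big)\ge\theta. \tag{11}$$

*Covering runs.* Add $g$ to $\mathcal V(e)$. As long as some placement has conditional probability at least $\theta/2$ in (11), set $\operatorname{Cat}=(J,g)$ on all runs in $\mathcal U$ with $X_J=x_J$ and $\operatorname{err}(Z,g)\le E$. Remove those runs from $\mathcal U$. The phase ends when no such placement remains.

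The process terminates because there are finitely many runs and each phase removes at least one. At the end, $\Pr(\mathcal U)\le\delta$.

A phase that uses $e$ lowers the average in (11) by more than $\theta/2$. It therefore lowers $\operatorname{avg}\Pr(\mathcal U\mid X_J=x_J)$, taken over placements of $e$, by more than $\theta/2$. This quantity lies in $[0,1]$ and never increases, so $|\mathcal V(e)|\le2/\theta$.

Every removed set has conditional probability at least $\theta/2$ given its placement. The plan is thus anchored with $b=\log(2/\theta)=O(K)$. Finally, $E=16C_0(K+D)/\rho$. This proves Theorem 1. ∎

### C.2 The converse

The covered runs are partitioned into cells
$$A=\{\operatorname{Cat}(Z)=(J,g),\ X_J=x_J\}.$$
Fix a cell with $\alpha:=\Pr(A\mid X_J=x_J)\ge2^{-b}$. Condition on $X_J=x_J$ and on $R\supseteq J$. Each of $Z$ and $Z'$ is then independent of $R$. The two runs are independent and identically distributed given $(R,X_R)$.

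Let $B$ be the set of $Z\in A$ with $\Pr(Z'\in A\mid Z)<\delta\alpha/2$. By Jensen's inequality,
$$\Pr(B)^2\le\Pr(Z\in B,\ Z'\in B)\le(\delta\alpha/2)\Pr(B),$$
so $\Pr(B)\le\delta\alpha/2$.

Put $t=6\rho E+b+2\log(4/\delta)$. Suppose both runs lie in $A$ and $\Delta>2k+2t$. Then $g$ makes more than $t$ mistakes in $R\setminus J$ on at least one of them. By (1),
$$\Pr(Z,Z'\in A,\ \Delta>2k+2t)\le2\alpha2^{-t}\le\alpha^2\delta^2/8.$$
By Markov's inequality, the runs $Z\in A$ with
$$\Pr(Z'\in A,\ \Delta>2k+2t\mid Z)\ge\delta\alpha/4$$
have probability at most $\delta\alpha/2$.

Outside a $\delta$ fraction of the cell, we therefore have $\Pr(\Delta\le2k+2t\mid Z)\ge\delta\alpha/4$. Removing the conditioning on $R\supseteq J$ costs a factor of at most $\rho^{k}$. Since $\rho^k\delta\alpha/4\ge2^{-K}$ and $2k+2t\le12\rho E+4K$, summing over cells proves the anchored case.

For a general plan, there are at most $(N+1)^k$ sets $J$, and at most $2^b$ cells for each $(J,x_J)$. Cells with $\alpha<\delta2^{-b}(N+1)^{-k}$ therefore have total probability at most $\delta$. Apply the preceding argument to the other cells. ∎

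## Appendix D. Proofs of the Consequences

### D.1 Corollary 4

For a retention rate $r\in(0,1)$, define
$$\mathcal T_rf(Z)=\mathbb E\big[f(Z')\,\mathbf 1[\Delta=0]\mid Z\big].$$
This operator is self-adjoint. It is positive semidefinite because
$$\langle f,\mathcal T_rf\rangle=\mathbb E_{R,X_R}\sum_\sigma\big(\mathbb E[f\,\mathbf 1[Y_R=\sigma]\mid X_R]\big)^2.$$
Agreement in two successive reruns implies agreement on the rows kept by both. Hence $\mathcal T_r\mathcal T_{r'}\le\mathcal T_{rr'}$ entrywise.

Put $n=1+\lceil2s/\delta\rceil$ and $r=2^{-1/n}$, so that $1-r\le1/n$. Redrawing the discarded rows one at a time shows that, at rate $r$,
$$\Pr(\Delta\ne0)\le(1-r)s\le\delta/2.$$

Let $K'=2n\log(2/\delta)=O(K)$, and let $\mathcal B$ be the set of runs that are not $(K',0)$-reproducible at rate $1/2$. Suppose $\Pr(\mathcal B)>\delta$. Then $\langle\mathbf 1_{\mathcal B},\mathcal T_r1\rangle\ge\delta/2$, and the Cauchy–Schwarz inequality gives $\langle\mathbf 1_{\mathcal B},\mathcal T_r\mathbf 1_{\mathcal B}\rangle\ge\delta^2/4$. Jensen's inequality over the spectrum of $\mathcal T_r$ yields
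$$\langle\mathbf 1_{\mathcal B},\mathcal T_{1/2}\mathbf 1_{\mathcal B}\rangle\ge\langle\mathbf 1_{\mathcal B},\mathcal T_r^n\mathbf 1_{\mathcal B}\rangle\ge(\delta^2/4)^n\Pr(\mathcal B)=2^{-K'}\Pr(\mathcal B).$$
This contradicts the definition of $\mathcal B$, so $\Pr(\mathcal B)\le\delta$.

Since $2^{-K'}\le\delta$, Theorem 1 gives a plan with $k,b,E=O(K)$ that covers a run with probability at least $1-2\delta$. Add the mistagged rows to the exemplars. Use $O(k+E\log(2|\Sigma|))$ further bits to mark them and record their tags, and override $g$ on their texts. A deterministic permutation-invariant tagger gives equal texts equal tags within a table, so the override creates no new mistakes. ∎

### D.2 Proposition 5

Consider a kept row. It has no duplicate in $X$ with probability $(1-1/N)^{N-1}$. Given this, it has a duplicate in $X'$ with probability $1-(1-1/(2N))^{N-1}$. Thus $\mathbb E\Delta\ge N/15$ for large $N$.

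The variable $\Delta$ is a function of $N$ independent triples, each consisting of a row, its possible replacement, and its membership in $R$. Changing one triple changes $\Delta$ by at most 5. McDiarmid's inequality gives
$$\Pr(\Delta\le N/30)\le e^{-N/11250}.$$
By Markov's inequality, a run is $(K,N/30)$-reproducible with probability at most $2^Ke^{-N/11250}$.

Suppose a plan violates either bound in the proposition. By Theorem 2 with $\delta=1/8$, a run is $(K,\,6cN+4K)$-reproducible with probability at least $1/4$, for some $K\le3cN+O(1)$. For sufficiently small $c$ and large $N$, this contradicts the preceding estimate. ∎
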